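\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\sat}{sat}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Simplicity bias and nonparametric regression with infinitely deep binary and ternary ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ReLU networks with weights in $\{\pm1\}$ or $\{0,\pm1\}$, without shift vectors, of a fixed and sufficiently large width. Networks that vanish at a reference point are discarded, and the others are scaled to equal $1$ there. We show that the law of the function computed by a uniformly chosen network converges as the depth tends to infinity. The probability of a nonnegative function of minimal depth $D$ decays exponentially in $D$, with upper and lower bounds that hold at all depths larger than $D$. We then use this law, with shifted and clipped outputs, as a prior in Gaussian regression with a known bound on the regression function. At every depth larger than the sample size, the ordinary posterior attains the minimax rate, with no logarithmic factor, simultaneously over H\"older balls and over balls of the Besov spaces $B^\beta_{q,\infty}([0,1]^d)$, $\beta>d/q$. At infinite depth we also prove a converse: an individual function is learned at a given nonparametric rate if and only if the networks approximate it at the corresponding rate.
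\end{abstract}

\section{Introduction}

Risk bounds for neural networks usually rest on a restriction of the size, the sparsity or the norm of the network. In a binary network no weight is zero and all weights have the same magnitude, so only the size is left. Beknazaryan \cite{Bek} showed that scaled binary and ternary ReLU networks approximate $\beta$-H\"older functions on $[0,1]^d$ (see also \cite{GL}). Following \cite{SH}, he gave the prediction rate $n^{-2\beta/(2\beta+d)}\log^2n$ for least squares over sparse ternary networks whose size is chosen according to $\beta$. The argument counts the networks, and no risk bound is given there for binary ones. For real weights the logarithmic factors were removed in \cite{OB} and \cite{Na}, again with a size matched to the smoothness.

We ask what happens when the depth is not restricted either. Valle-P\'erez, Camargo and Louis \cite{VCL} argued, from experiments and an analogy with algorithmic probability, that large networks generalize because the fraction of weights producing a function decays exponentially in the complexity of that function. This is called simplicity bias. Lower bounds on this fraction for quantized networks were proved by Buzaglo et al.\ \cite{Bu}, see also \cite{Ha}. Their exponent is a sum over all layers, so it grows with the depth. Nagayasu and Watanabe \cite{NW} bounded the coefficient of $\log n$ in the Bayesian free energy independently of the number of redundant layers, for a fixed architecture that contains the true function. Nonparametric rates that are adaptive up to logarithmic factors are known for priors that select a sparse architecture \cite{PR} and for heavy-tailed weights with a scale depending on $n$ \cite{CE}. The main results of \cite{CE}, like the recent ones of \cite{NWA}, concern tempered posteriors, for which lower bounds on the prior mass suffice. Optimal rates for the ordinary posterior also call for control of the mass of complex functions.

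Here we prove simplicity bias in both directions for binary and ternary networks of a fixed, sufficiently large width, in the shift-free architecture of \cite{Bek}. Almost all very deep networks of fixed width are identically zero (compare \cite{LSK}). We therefore count only the networks that do not vanish at a reference point, and we normalize them there. The results are as follows.

First, the fraction of networks whose function needs more than $j$ layers is exponentially small in $j$, whatever the depth. Conversely, a nonnegative function that can be computed with $j$ layers keeps a fraction $e^{-O(j)}$ at all larger depths. The resulting distribution of functions has a limit at infinite depth (Theorem \ref{bias}). Unlike the Gaussian limit at infinite width \cite{Ne} and the diffusion limits of residual networks \cite{Hay}, this limit is discrete.

Second, we use this distribution as a prior for a regression function with a known bound, under Gaussian noise and with clipped outputs. At infinite depth, the polynomial rates at which the ordinary posterior learns an individual function are determined by the approximability of that function, for any design (Theorem \ref{oracle}). At all depths larger than $n$, the posterior attains the rate $n^{-2\beta/(2\beta+d)}$ over H\"older balls and over Besov balls with $\beta>d/q$, and the rate of \cite{SH} over compositions (Theorem \ref{rates}). These rates carry no logarithmic factor, although the networks have more weights than there are observations and nothing is tuned to the smoothness. To our knowledge, no earlier result gives adaptive minimax rates for the ordinary posterior of a uniform prior on the weights of an arbitrarily deep network. Our constants grow rapidly with the width, and we make no claim about efficient sampling.

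\textit{Notation.} The ReLU function $\sigma(x)=\max\{0,x\}$ acts on vectors coordinate-wise. We write $|\bv|_\infty$ for the maximum norm and $\be=(1,0,\dots,0)$. Throughout, $P$ is an arbitrary Borel probability measure on $[0,1]^d$, and $\|\cdot\|$ is the norm of $L^2(P)$. The constants $c,C>0$ may change from line to line. They never depend on $P$, on the depth $L$ or on the sample size $n$.

\section{Simplicity bias and function approximation with binary and ternary ReLU networks}

Let $\cA$ be $\{\pm1\}$ or $\{0,\pm1\}$. A \textit{network} of depth $L\geq1$ and width $p$ is a choice of matrices
$$W_0\in\cA^{p\times(d+1)},\qquad W_1,\dots,W_{L-1}\in\cA^{p\times p},\qquad W_L\in\cA^{1\times p}.$$
It computes the function
$$f(\bx)=W_L\cdot\sigma\circ W_{L-1}\cdot\ldots\cdot\sigma\circ W_0\cdot(1,\bx),\qquad\bx\in\mathbb{R}^d.$$
As in \cite{Bek}, the output needs a scaling factor. We fix it by the value at $\bx_*:=(-1,0,\dots,0)$. This point lies outside $[0,1]^d$, so that no value on the cube is prescribed. A network is \textit{admissible} if $f(\bx_*)\neq0$, and then $\bar f$ denotes the restriction of $f/f(\bx_*)$ to $[0,1]^d$.

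Fix $p$, and let $\cG$ be the countable set of the functions $\bar f$ given by admissible networks of width $p$ and of all depths. For $g\in\cG$ let $D(g)$ be the smallest depth of such a network with $\bar f=g$, and let
$$\Pi_L(g):=\frac{\textrm{number of admissible networks of depth $L$ with }\bar f=g}{\textrm{number of admissible networks of depth $L$}}.$$

\begin{theorem}\label{bias}
There is an absolute constant $p_1$ such that the following holds for $p\geq p_1\lor(d+1)$, with $\kappa:=4^{-p^2}$. As $L\to\infty$, the distributions $\Pi_L$ converge in total variation to a probability distribution $\Pi_\infty$ on $\cG$. For all $1\leq L\leq\infty$ and all integers $j\geq0$,
\begin{equation}\label{upper}
\Pi_L\{g:D(g)>j\}\leq e^{-\kappa j}.
\end{equation}
For all $g\in\cG$ and $D(g)<L\leq\infty$,
\begin{equation}\label{lower}
\Pi_L(\sigma\circ g)\geq e^{-3p^2D(g)}.
\end{equation}
In particular, if $g\geq0$ and $D(g)<L\leq\infty$, then
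$$e^{-3p^2D(g)}\leq\Pi_L(g)\leq e^{-\kappa(D(g)-1)}.$$
\end{theorem}

\begin{remark}
Once a hidden layer has a single nonzero neuron, positive homogeneity forces the later layers to multiply its output by a constant. This explains \eqref{lower}. The difficulty in \eqref{upper} is that admissibility has exponentially small probability in $L$, and conditioning on it might suppress such layers. Indeed, with discrete weights they are followed by exact cancellations, which make the network more likely to vanish. We control the cancellations by inequalities of Littlewood--Offord type.
\end{remark}

We next describe functions that are close to networks of small depth. Fix $F\geq1$, and for $g\in\cG$ put
$$[g]:=\min\{\sigma\circ g,\,2F\}-F.$$
For a measurable $f_0:[0,1]^d\to[-F,F]$ and $j\geq1$ define
$$E_j(f_0):=\min\big\{\|[g]-f_0\|:\ g\in\cG,\ D(g)\leq j\big\}.$$

Let $\mathcal{B}^\beta_q(K)$ be the ball of radius $K$ in $B^\beta_{q,\infty}([0,1]^d)$, where $0<q\leq\infty$ and $\beta>d/q$. Its elements are taken to be continuous. The H\"older ball $\mathcal{C}^\beta_d(K)$ of \cite{SH,Bek} is contained in $\mathcal{B}^\beta_\infty(CK)$. As in \cite{SH}, we also consider compositions
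\begin{equation}\label{comp}
f_0=\varphi_m\circ\dots\circ\varphi_0.
\end{equation}
Here $d_0=d$, $\varphi_i:[0,1]^{d_i}\to[0,1]^{d_{i+1}}$ for $i<m$, and $\varphi_m:[0,1]^{d_m}\to[-F,F]$. Each component of $\varphi_i$ depends on $t_i$ of the variables and belongs to $\mathcal{C}^{\beta_i}_{t_i}(K)$. Put
$$\gamma_*:=\min_{0\leq i\leq m}\ \frac{\beta_i}{t_i}\prod_{l>i}\min\{\beta_l,1\}.$$

\begin{theorem}\label{approx}
There is $p_0(d)\geq p_1\lor(d+1)$, depending only on $d$, such that the following holds for $p\geq p_0(d)$ and measurable $f_0:[0,1]^d\to[-F,F]$.
\begin{itemize}
\item[(a)] If $f_0\in\mathcal{B}^\beta_q(K)$ with $\beta>d/q$, then $E_j(f_0)\leq Cj^{-\beta/d}$ for all $j\geq1$.
\item[(b)] If $f_0$ is of the form \eqref{comp}, then $E_j(f_0)\leq Cj^{-\gamma_*}$ for all $j\geq1$.
\item[(c)] Let $h$ be a ReLU network with input $(1,\bx)$, depth $\ell\geq1$, arbitrary widths and at most $s\geq2$ nonzero weights, all in $[-1,1]$. Let $0<\varepsilon\leq1$. Then
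$$E_j(f_0)\leq\|h-f_0\|+C\varepsilon\qquad\textrm{for }\ j\geq Cs\ell^3\log^2(s/\varepsilon).$$
\end{itemize}
The constant $C$ depends only on $d$, $F$ and, in (a) and (b), the parameters of the class.
\end{theorem}

\section{Nonparametric regression with binary and ternary ReLU networks of unbounded depth}

We observe
$$Y_i=f_0(\bX_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $f_0:[0,1]^d\to[-F,F]$ is measurable, the $\bX_i$ have law $P$, the $\epsilon_i$ are standard normal, and all these variables are independent. Fix $p\geq p_0(d)$ and a depth $L\leq\infty$. Draw $\hat g_n$ from the posterior distribution
\begin{equation}\label{post}
\hat\Pi_n(g)\ \propto\ \Pi_L(g)\exp\bigg(-\frac12\sum_{i=1}^n\big(Y_i-[g](\bX_i)\big)^2\bigg),\qquad g\in\cG.
\end{equation}
For finite $L$ this amounts to choosing an admissible network with probability proportional to its likelihood. The prediction error is
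$$R_n(f_0):=\EX\|[\hat g_n]-f_0\|^2,$$
where the expectation is over the sample and the draw. For $n=0$ the draw is from the prior. We compare $R_n(f_0)$ with
$$r_n(f_0):=\min_{j\geq1}\Big(E_j(f_0)^2+\frac jn\Big).$$
Up to constants, this is the usual risk bound for least squares over networks whose depth is chosen with full knowledge of $f_0$.

\begin{theorem}\label{oracle}
Let $p\geq p_0(d)$. There is $C=C(p,F)$ such that for all $1\leq n<L\leq\infty$ and all measurable $f_0:[0,1]^d\to[-F,F]$,
\begin{equation}\label{direct}
R_n(f_0)+\frac{\EX D(\hat g_n)}{n}\leq C\,r_n(f_0)
\end{equation}
and
\begin{equation}\label{converse}
r_n(f_0)\leq\frac Cn\bigg(1+\sum_{i=0}^{n-1}R_i(f_0)\bigg).
\end{equation}
If $L=\infty$, then $R_n(f_0)\to0$ for each such $f_0$, and for every $\gamma>0$
\begin{equation}\label{iff}
R_n(f_0)=O\big(n^{-\frac{2\gamma}{2\gamma+1}}\big)\qquad\textrm{if and only if}\qquad E_j(f_0)=O(j^{-\gamma}).
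\end{equation}
\end{theorem}

\begin{theorem}\label{rates}
Let $p\geq p_0(d)$ and $1\leq n<L\leq\infty$, and let $f_0:[0,1]^d\to[-F,F]$ be measurable.
\begin{itemize}
\item[(a)] If $f_0\in\mathcal{C}^\beta_d(K)$, or if $f_0\in\mathcal{B}^\beta_q(K)$ with $\beta>d/q$, then
$$R_n(f_0)\leq Cn^{-\frac{2\beta}{2\beta+d}}\qquad\textrm{and}\qquad\EX D(\hat g_n)\leq Cn^{\frac{d}{2\beta+d}}.$$
\item[(b)] If $f_0$ is of the form \eqref{comp}, then $R_n(f_0)\leq Cn^{-2\gamma_*/(2\gamma_*+1)}$.
\item[(c)] For every network $h$ as in Theorem \ref{approx}(c),
$$R_n(f_0)\leq C\Big(\|h-f_0\|^2+\frac{s\ell^3\log^2(sn)}{n}\Big).$$
\end{itemize}
The constant $C$ depends only on $p$, $d$, $F$ and, in (a) and (b), the parameters of the class.
\end{theorem}

By Jensen's inequality the upper bounds on the prediction error also hold for the posterior mean. For uniform design, the rate in (a) is minimax \cite{St}, and so is the rate in (b) under the conditions of \cite[Theorem 3]{SH}. Linear estimators, which include the posterior means of Gaussian processes, are known to lose a power of $n$ on Besov balls with $q<2$ \cite{DJ}. Part (c) shows that the single prior $\Pi_\infty$ matches, up to logarithmic factors, the usual risk bound of every sparse architecture of logarithmic depth, including those of \cite{SH} and \cite{Bek}.

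\section{Proofs}

Let $U_1,U_2,\dots$ be uniform on $\cA^{p\times p}$ and let $\bw$ be uniform on $\cA^p$, all independent. For $\bv\in\mathbb{R}^p\setminus\{0\}$ consider the Markov chain $\bv_0=\bv$, $\bv_j=\sigma(U_j\bv_{j-1})$, and put
$$S_m(\bv):=\PR(\bv_m\neq0),\qquad Q_m(\bv):=\PR(\bw\cdot\bv_m\neq0).$$
The next lemma says that no starting point survives much better than $\be$, however long the chain is. Comparisons of this kind are the standard route to the ergodicity of conditioned chains, see \cite{CV}.

\begin{lemma}\label{harnack}
There is an absolute constant $p_1\geq5$ such that for $p\geq p_1$, all $\bv\neq0$ and all $0\leq l\leq m$,
$$Q_m(\bv)\leq2^{p+1}Q_l(\be).$$
\end{lemma}

\begin{proof}
All constants in this proof are absolute, and $p$ is assumed to be large. For $\bv\neq0$ let
$$t(\bv):=\PR(\bw\cdot\bv=0),\qquad\mu(\bv):=\max_{a\in\mathbb{R}}\PR(\bw\cdot\bv=a).$$
Then $t(\bv)\leq\mu(\bv)\leq1/2$, so that $S_m/2\leq Q_m\leq S_m$. Given $\bv_j\neq0$, the coordinates of $\bv_{j+1}$ are independent and identically distributed. By symmetry, each is positive with probability $(1-t(\bv_j))/2\in[1/4,1/2]$. In particular,
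\begin{equation}\label{death}
\PR(\bv_{j+1}=0\mid\bv_j)=2^{-p}(1+t(\bv_j))^p\leq(3/4)^p.
\end{equation}

We use two classical bounds, due to Erd\H{o}s \cite{Er} and to S\'ark\"ozy and Szemer\'edi \cite{SSz}, respectively:
\begin{align}
\mu(\bv)&\leq Ck^{-1/2}&&\textrm{if $\bv$ has at least $k$ nonzero coordinates},\label{erdos}\\
\mu(\bv)&\leq Ck^{-3/2}&&\textrm{if $\bv$ has at least $k$ distinct positive coordinates}.\label{ssz}
\end{align}
They are stated for random signs. For $\cA=\{0,\pm1\}$ they follow by conditioning on the support of $\bw$, which contains at least half of the $k$ coordinates with probability at least $1-e^{-ck}$.

\textit{Step 1.} We claim that for every starting point
\begin{equation}\label{three}
\PR(\bv_3\neq0,\ \bv_4=0)\leq2\cdot2^{-p}.
\end{equation}
Let $\delta>0$ be a small constant. Call a nonzero vector \textit{thick} if it has at least $\delta p$ nonzero coordinates, and \textit{thin} otherwise. By \eqref{erdos}, a thick vector has $\mu\leq Cp^{-1/2}$. Given $\bv_j\neq0$, the probability that $\bv_{j+1}$ is not thick is at most
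$$\Big(\frac{1+t(\bv_j)}2\Big)^{(1-\delta)p}\sum_{k<\delta p}\binom pk.$$
We fix $\delta$ so small that this is at most $0.76^p$ for all $\bv_j\neq0$, and at most $0.51^p$ for thick $\bv_j$. Distinguishing whether $\bv_2$ is thin or thick, we get
\begin{equation}\label{thin}
\PR(\bv_3\textrm{ is thin})\leq0.76^{2p}+0.51^p.
\end{equation}

Next, given $\bv_j\neq0$, reveal the coordinates of $\bv_{j+1}$ one at a time. While at most $1/(8\mu(\bv_j))$ distinct positive values have appeared, the next coordinate is a new positive value with probability at least $1/4-1/8$. By Hoeffding's inequality, with probability at least $1-e^{-p/128}$ the vector $\bv_{j+1}$ has at least
$$\min\big\{p/16,\ 1/(8\mu(\bv_j))\big\}$$
distinct positive coordinates. Applying \eqref{erdos} once and \eqref{ssz} twice, we find that with probability at least $1-e^{-cp}$ the vectors $\bv_1,\bv_2,\bv_3$ are nonzero and
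$$\mu(\bv_1)\leq Cp^{-1/2},\qquad\mu(\bv_2)\leq Cp^{-3/4},\qquad\mu(\bv_3)\leq Cp^{-9/8}.$$
If $\bv_3\neq0$, then it is thin, or it is thick and violates the last bound, or it satisfies the last bound. Hence, by \eqref{thin},
$$\EX\big[(1+t(\bv_3))^p;\ \bv_3\neq0\big]\leq1.5^p\big(0.76^{2p}+0.51^p\big)+e^{C\sqrt p-cp}+e^{Cp^{-1/8}}.$$
The right side tends to $1$ as $p\to\infty$. Together with \eqref{death} this gives \eqref{three}.

\textit{Step 2.} Write $S_m=S_m(\be)$ and $\lambda_0:=1-3\cdot2^{-p}$. For large $p$ we have $(1-(3/4)^p)^3\geq2/3$. For $j\geq3$, the Markov property, \eqref{three} and \eqref{death} give
$$S_j-S_{j+1}\leq2\cdot2^{-p}S_{j-3}\leq3\cdot2^{-p}S_j.$$
Using \eqref{death} for the first three steps of the chain, we conclude that
\begin{equation}\label{slow}
S_{i+j}\geq\tfrac23\lambda_0^jS_i\qquad\textrm{for all }i,j\geq0.
\end{equation}

\textit{Step 3.} Each coordinate of $\bv_{j+1}$ is positive with conditional probability at most $1/2$. Thus $\bv_{j+1}$ has two or more nonzero coordinates with conditional probability at most
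$$\rho:=1-(p+1)2^{-p}<\lambda_0.$$
Suppose that $\bv_m\neq0$. Then either each of $\bv_1,\dots,\bv_m$ has two or more nonzero coordinates, or there is a first $j\in\{1,\dots,m\}$ for which $\bv_j$ has exactly one. By positive homogeneity, the survival probabilities from such a $\bv_j$ are those from $\be$. Therefore \eqref{slow} gives
$$S_m(\bv)\leq\rho^m+\sum_{j=1}^m\rho^{j-1}S_{m-j}\leq\frac32\Big(1+\frac1{\lambda_0-\rho}\Big)S_m=\frac32\Big(1+\frac{2^p}{p-2}\Big)S_m\leq2^pS_m.$$
Finally, $Q_m(\bv)\leq S_m(\bv)\leq2^pS_l\leq2^{p+1}Q_l(\be)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bias}]
Under $\PR$ let all weights be independent and uniform, and let $\PR_L$ be the law of a network of depth $L$ conditioned to be admissible. The probability of admissibility is $Q_L(\bv_*)>0$, where $\bv_*$ is $(1,\bx_*)$ padded with zeros. Denote the hidden layers by $\bh_1(\bx)=\sigma(W_0(1,\bx))$ and $\bh_{j+1}=\sigma(W_j\bh_j)$. First let $L<\infty$.

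\textit{The lower bound.} Let $g=\bar f$, where $f$ has depth $D=D(g)<L$. Changing the sign of the output row if necessary, assume $f(\bx_*)>0$. Consider the networks of depth $L$ in which $W_0,\dots,W_{D-1}$ are those of $f$, the first row of $W_D$ is the output row of $f$, and all other entries of $W_D$ are $-1$. They satisfy $\bh_{D+1}(\bx)=\sigma(f(\bx))\be$. Their output is thus $Z\sigma(f(\bx))$, where $Z$ is the value of the remaining layers at $\be$. If $Z\neq0$, the network is admissible and its normalization is $\sigma\circ g$. By Lemma \ref{harnack},
$$\Pi_L(\sigma\circ g)\geq3^{-p^2(D+1)}\frac{Q_{L-D-1}(\be)}{Q_L(\bv_*)}\geq3^{-p^2(D+1)}2^{-p-1}\geq e^{-3p^2D}.$$

\textit{The upper bound.} Let $\Gamma$ be the $p\times p$ matrix with entries $1$ in the first row and $-1$ elsewhere. Let $\tau$ be the first $j\in\{1,\dots,L-1\}$ with $W_j=\Gamma$, and $\tau=\infty$ if there is none. If $\tau=j$, then $\bh_{j+1}$ is $\be$ times the sum of the coordinates of $\bh_j$. So the output is a constant multiple of this sum, which is a network of depth $j$. For an admissible network with $\tau=j$, the function $\bar f$ is therefore determined by $W_0,\dots,W_{j-1}$, and $D(\bar f)\leq j$.

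For $1\leq j\leq L-1$, Lemma \ref{harnack} gives
\begin{equation}\label{reset}
\PR_L(W_j=\Gamma\mid W_0,\dots,W_{j-1})=|\cA|^{-p^2}\frac{Q_{L-j-1}(\be)}{Q_{L-j}(\bh_j(\bx_*))}\geq3^{-p^2}2^{-p-1}\geq\kappa.
\end{equation}
Consequently
\begin{equation}\label{tau}
\PR_L(\tau>j)\leq(1-\kappa)^j,\qquad0\leq j\leq L-1.
\end{equation}
This proves \eqref{upper} for $j<L$. For $j\geq L$ its left side is zero.

\textit{The limit.} Start the chain at $\be$, write $Q_m=Q_m(\be)$, and put
\begin{align*}
a_j&:=\PR(U_1,\dots,U_{j-1}\neq\Gamma,\ \bv_{j-1}\neq0,\ U_j=\Gamma),&&j\geq1,\\
b_m&:=\PR(U_1,\dots,U_m\neq\Gamma,\ \bw\cdot\bv_m\neq0),&&m\geq0.
\end{align*}
Splitting at the first occurrence of $\Gamma$ gives the renewal equation
$$Q_m=b_m+\sum_{j=1}^ma_jQ_{m-j}.$$
The computation \eqref{reset} applies to this chain and shows that $b_m\leq(1-\kappa)^mQ_m$. Also $a_j\leq2b_{j-1}$. Let $\lambda:=\limsup Q_m^{1/m}$, which is positive by \eqref{slow}. The series $A(z)=\sum a_jz^j$ and $B(z)=\sum b_mz^m$ then have radii of convergence strictly larger than $1/\lambda$. For $z>0$ we have $\sum Q_mz^m=B(z)\sum_{k\geq0}A(z)^k$, and the left side has radius $1/\lambda$. Hence $A(1/\lambda)=1$.

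Thus $(a_j\lambda^{-j})$ is a probability distribution with finite mean, it is aperiodic because $a_1>0$, and $0<\sum b_m\lambda^{-m}<\infty$. By the renewal theorem \cite[Chapter XIII]{Fe}, $Q_m\lambda^{-m}$ has a finite positive limit.

Let $\omega$ be a value of $(W_0,\dots,W_{j-1})$ with $W_1,\dots,W_{j-1}\neq\Gamma$ and $\bh_j(\bx_*)\neq0$. For $L>j$,
$$\PR_L\big(\tau=j,\ (W_0,\dots,W_{j-1})=\omega\big)=\PR(\omega)\,|\cA|^{-p^2}\frac{Q_{L-j-1}}{Q_L(\bv_*)}.$$
For each $j$ there are finitely many $\omega$. So by \eqref{tau} every subsequential pointwise limit of these numbers is a probability distribution on the pairs $(j,\omega)$. By the preceding paragraph it is proportional to $\PR(\omega)\lambda^{-j}$, and hence unique. The law of $(\tau,\omega)$ therefore converges pointwise to a probability distribution, and so in total variation. Since $(\tau,\omega)$ determines $\bar f$, the same holds for $\Pi_L$. The bounds \eqref{upper} and \eqref{lower} pass to the limit.
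\end{proof}

To make the width in Theorem \ref{approx} independent of the class, we let the network run a decoding algorithm. A \textit{machine} is a deterministic Turing machine with at most ten tapes. We say that it \textit{evaluates} $h:[0,1]^d\to[-F,F]$ \textit{to accuracy $\varepsilon$ in time $T$} if there are a binary word $\pi$ and an integer $b\geq1$, with
$$2^{-b}\leq\varepsilon\qquad\textrm{and}\qquad\textrm{length}(\pi)+b^2\leq T,$$
such that the following holds. On the input $(\pi,\bk)$, where $\bk\in\{0,\dots,2^b\}^d$, the machine stops within $T$ steps and prints an integer $y$ satisfying $|2^{-b}y-h(\bx)|\leq\varepsilon$ for all $\bx\in[0,1]^d$ with $|\bx-2^{-b}\bk|_\infty\leq2^{-b}$. Integers are written in binary.

The next lemma combines the stack simulation of Siegelmann and Sontag \cite{SS} with the duplication of neurons used in \cite{Bek}.

\begin{lemma}\label{machine}
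There is $p_0(d)$ such that the following holds for $p\geq p_0(d)$. If a machine $M$ evaluates a measurable $h$ to accuracy $\varepsilon$ in time $T$, then some $g\in\cG$ satisfies $D(g)\leq CT$ and $\|[g]-h\|\leq C\varepsilon$, where $C=C(M,d,F)$.
\end{lemma}

\begin{proof}
A \textit{program} acts on real registers $u_1,\dots,u_k$, which initially hold $\bx$ and zeros. It is a fixed sequence of instructions of the forms
$$u_i\leftarrow u_i\pm u_j\ \ (\textrm{possibly }j=i),\qquad u_i\leftarrow u_i\pm1,\qquad u_i\leftarrow u_i/2,\qquad u_i\leftarrow\sigma(u_i).$$

\textit{Step 1. From programs to binary networks.} We work on $[0,1]^d\cup\{\bx_*\}$. There the functions $y_0=1+\sum_ix_i$ and $y_i=y_0-2x_i$, $1\leq i\leq d$, are nonnegative. They have coefficients $\pm1$, and we place $2d$ copies of each in the first hidden layer. In every layer, the unused neurons receive only the weights $-1$ and hence vanish. We have
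$$4=2(2-d)y_0+2\sum_{i=1}^dy_i,\qquad4x_i=2y_0-2y_i,$$
and each even integer in $[-2d,2d]$ is a sum of $2d$ signs. So the second layer can hold four copies of each of $\sigma(z_i)$ and $\sigma(-z_i)$, $0\leq i\leq k$, where $(z_0,\dots,z_k)=a(1,u_1,\dots,u_k)$ and $a=4$.

Suppose that a layer has this form with some constant $a>0$. Apply one instruction, and replace $a$ by $4a$ if it is a halving and by $2a$ otherwise. Each new $z_i$ is a combination of the old $\sigma(\pm z_l)$ with coefficients in $\{0,\pm2,\pm4\}$. These coefficients are sums of four signs, so one layer performs the instruction. It follows that, for $p\geq2d(d+1)\lor8(k+1)$, a constant positive multiple of the output register of a program with $N$ instructions is computed by a binary network of depth $N+2$. It remains to write a program with $d+O(1)$ registers and at most $CT$ instructions whose output is $1$ at $\bx_*$ and is a suitable $g$ on the cube.

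\textit{Step 2. Stacks.} Let $\sat(u)=\sigma(u)-\sigma(u-1)$. Store a finite stack of bits $\xi_1,\xi_2,\dots$, listed from the top, as $u=\sum_i(2\xi_i+1)4^{-i}\in[0,1)$. The top bit is $\sat(4u-2)$, and the indicator that the stack is nonempty is $\sat(4u)$. Pushing a bit $\xi$ and popping are the maps
$$u\mapsto(u+2\xi+1)/4,\qquad u\mapsto4u-2\sat(4u-2)-\sat(4u).$$
The product of a bit $\xi$ and a number $u\in[0,1]$ is $\sigma(u+\xi-1)$. This provides all Boolean operations, as well as the choice between several new values of a stack. So one step of a fixed automaton with finitely many binary stacks is a fixed program. We let the halting state leave everything unchanged.

A single such automaton simulates every machine $M$ with a slowdown depending only on $M$. It uses two stacks for each of the ten tapes, codes the symbols by blocks of bits, and keeps the transition table and the state of $M$ on further stacks. The number of registers it needs is an absolute constant.

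\textit{Step 3. Input.} For $\zeta\in4^{-b}\{0,\dots,4^b-1\}$ put $k_i=\lfloor2^bx_i+\zeta\rfloor$. Then $\bk\in\{0,\dots,2^b\}^d$ and $|\bx-2^{-b}\bk|_\infty\leq2^{-b}$. Call $\bx$ bad if the fractional part of some $2^bx_i+\zeta$ exceeds $1-4^{-b}$. Each $\bx$ is bad for at most $d$ values of $\zeta$, so we can fix $\zeta$ for which the bad set has $P$-measure at most $d4^{-b}$.

Start with $u=2^{-b-1}(2^bx_i+\zeta)$ and repeat $b+1$ times
$$\xi\leftarrow\sat\big(1+2^{3b+1}(u-1/2)\big),\qquad u\leftarrow2u-\xi.$$
If $\bx$ is not bad, then at each repetition $u\geq1/2$ or $u\leq1/2-2^{-3b-1}$. Hence the successive values of $\xi$ are the binary digits of $k_i$. Pushing them on a stack, for all $i$, takes $O(db^2)$ instructions. Pushing $\pi$ and the table of $M$ takes at most $CT$ instructions.

\textit{Step 4. Output.} After adding an approximation of $F$ to $\pi$ and modifying $M$, we may assume that the printed integer $y$ is nonnegative and satisfies $|2^{-b}y-F-h(\bx)|\leq2\varepsilon$. Run the automaton for $T'$ steps, where $T\leq T'\leq CT$ is large enough for it to halt with the digits of $y$ on a stack, the least significant on top. Starting from $u=0$, pop a digit $\xi$ and set $u\leftarrow(u+\xi)/2$, and do this $T'$ times. An empty stack supplies zeros. After $T'-b$ doublings we have $u=2^{-b}y$.

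Let $F'=\lceil2F\rceil$, and let $\chi=\sigma(-x_1)$ be saved at the start. The output of the program is
$$\sigma\big(\min\{u,F'\}-F'\chi\big)+\chi.$$
At $\bx_*$ we have $\chi=1$, so the output is $1$. On the cube $\chi=0$. The resulting $g\in\cG$ satisfies $|[g]-h|\leq2\varepsilon$ off the bad set and $|[g]-h|\leq2F$ on it. Thus $\|[g]-h\|\leq2\varepsilon+2F\sqrt d\,2^{-b}\leq C\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
Take $p_0(d)$ from Lemma \ref{machine}, enlarged to at least $p_1\lor(d+1)$.

(a) We use the classical multiscale code for Besov balls. Siegel \cite{Si} used a code of this kind for deep networks with real weights. Since $B^\beta_{\infty,\infty}$ embeds in $B^\beta_{q,\infty}$, we may assume $d/\beta<q<\infty$. Let $\psi$ be the tensor product cardinal B-spline of an order $r>\beta+1$. For each $i\geq0$, there are $N_i=(2^i+r-1)^d$ functions $\psi(2^i\bx-\nu)$, $\nu\in\mathbb{Z}^d$, that do not vanish identically on the cube, and they form a nonnegative partition of unity there. By DeVore and Popov \cite{DP},
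$$f_0(\bx)=\sum_{i\geq0}\sum_\nu c_{i\nu}\psi(2^i\bx-\nu),\qquad\sum_\nu|c_{i\nu}|^q\leq C2^{i(d-q\beta)}.$$
As $\beta>d/q$, the series converges uniformly, and $f_0$ is H\"older continuous with an exponent and a constant that depend only on the class.

Fix an integer $J\geq1$. Put $\theta=(\beta-d/q)/2$ and $\delta_i=2^{-\lceil J\beta+\theta|i-J|\rceil}$. Let $a_{i\nu}$ be $c_{i\nu}/\delta_i$ rounded towards zero. Replacing each $c_{i\nu}$ by $\delta_ia_{i\nu}$ changes $f_0$ uniformly by at most $\sum_i\delta_i\leq C2^{-J\beta}$. Moreover,
$$\sum_\nu|a_{i\nu}|^q\leq V_i:=C2^{id+q\beta(J-i)+q\theta|i-J|}.$$
For $i\geq J$ we have $V_i=C2^{Jd-q\theta(i-J)}$. So only the levels $i\leq CJ$ contain nonzero integers.

Number the indices $\nu$ of level $i$ lexicographically from $1$ to $N_i$. For each nonzero $a_{i\nu}$, list the gap from the previous nonzero position (from $0$ for the first one) and the value. Write a nonzero integer $a$ in a self-delimiting binary code of length $O(\log(1+|a|))$. The list has at most $V_i$ entries, and its gaps add up to at most $N_i$. We use the inequality $\log(1+|a|)\leq C\log(1+|a|^q)$ for integers, the concavity of the logarithm, and the monotonicity of $v\mapsto v\log(1+N_i/v)$. They bound the length $\Lambda_i$ of the list by
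$$\Lambda_i\leq CN_i\log\Big(1+\frac{V_i}{N_i}\Big)+CV_i\log\Big(1+\frac{N_i}{V_i}\Big)\leq C\min\{N_i,V_i\}\,(1+|i-J|).$$
Using $N_i$ for $i\leq J$ and $V_i$ for $i>J$, we obtain $\sum_i\Lambda_i\leq C2^{Jd}$. The word $\pi$ consists of these lists, the exponents of the $\delta_i$, and the number $b$, which we take to be a sufficiently large constant multiple of $J$.

The integer at a given position $l$ of level $i$ can be found in time $O(\Lambda_i+J)$. Put $l-1$ in a binary counter with $O(J)$ digits, and subtract the gaps in turn until the result is negative. If the result is $-1$, the current entry is the required one. If it is smaller, or if the list ends first, the answer is zero. Subtracting a gap with $v$ digits takes $O(v+z)$ steps, where $z$ is the number of further zeros through which the borrow passes. These zeros become ones, and at most $v+1$ zeros are created. The sum of all $z$ is therefore $O(\Lambda_i+J)$, as claimed.

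At the point $2^{-b}\bk$, at most $r^d$ splines of each level are nonzero. The machine treats the levels in order and reads each list at most $r^d$ times. All remaining arithmetic takes time polynomial in $J$ on a separate tape. Thus one machine, depending only on $r$ and $d$, evaluates $f_0$ to accuracy $C2^{-J\beta}$ in time $C2^{Jd}$. Lemma \ref{machine} gives (a) for large $j$, and for the other $j$ we use $E_j(f_0)\leq2F$.

(b) Let $N\geq2$, and let $b$ be a large constant multiple of $\lceil\log_2N\rceil$. By the proof of (a), each component of $\varphi_i$ can be evaluated to accuracy $CN^{-\beta_i/t_i}$ in time $CN$. Concatenate the words, and evaluate the components one after another on the same tapes, clipping the intermediate values to $[0,1]$. The error $\varepsilon_i$ after stage $i$ satisfies $\varepsilon_0\leq CN^{-\beta_0/t_0}$ and
$$\varepsilon_i\leq C\varepsilon_{i-1}^{\min\{\beta_i,1\}}+CN^{-\beta_i/t_i}.$$
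So $f_0$ is evaluated to accuracy $CN^{-\gamma_*}$ in time $CN$, and Lemma \ref{machine} applies.

(c) Each weight matrix of $h$ has norm at most $s$ as an operator for $|\cdot|_\infty$. Round the weights towards zero to multiples of $2^{-b}$, and replace $\bx$ by $2^{-b}\bk$. This changes the output by at most $(\ell+2)s^{\ell+1}2^{-b}$, which is at most $\varepsilon/4$ for some $b\leq C\ell\log(s/\varepsilon)$. All values in the rounded network are dyadic numbers with $O(\ell b)$ digits.

Number the $O(s+d)$ neurons that are inputs or meet a nonzero weight. Let $\pi$ list the nonzero weights with their sources and targets, layer by layer and sorted by source. The machine holds the values of the current layer in a sorted list. It merges this list with the weights of the layer, forms the products, sorts them by target with merge sort, and adds the products that have the same target. Over all layers this takes time $O(s\ell b^2+s\ell b\log s)=O(s\ell b^2)$. So the clipping of $h$ to $[-F,F]$ is evaluated to accuracy $\varepsilon$ in time $Cs\ell^3\log^2(s/\varepsilon)$. Clipping does not increase the distance to $f_0$, and Lemma \ref{machine} completes the proof.
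\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
We first show that a power $\alpha<1$ of the prior is summable, uniformly in $L$. The use of such a condition in risk bounds goes back to Barron and Cover \cite{BC}, see also \cite{Zh}. At most $9^{p^2j}$ functions have $D(g)=j$. By H\"older's inequality and \eqref{upper},
$$\sum_{g:\,D(g)=j}\Pi_L(g)^\alpha\leq9^{p^2j(1-\alpha)}e^{-\alpha\kappa(j-1)}.$$
Choose $\alpha\in[3/4,1)$ with $(1-\alpha)p^2\log9\leq\kappa/4$. Then
\begin{equation}\label{summable}
\sum_{g\in\cG}\Pi_L(g)^\alpha e^{\kappa D(g)/4}\leq e^{\kappa}\sum_{j\geq1}e^{-\kappa j/4}=:\Sigma<\infty.
\end{equation}

Put $\Delta_g=[g]-f_0$ and $\Phi(g)=n\|\Delta_g\|^2+D(g)$, so that $\min_g\Phi(g)=nr_n(f_0)$. Define
$$l_i(g):=\tfrac12\Delta_g(\bX_i)^2-\epsilon_i\Delta_g(\bX_i),\qquad Z_n:=\sum_g\Pi_L(g)e^{-\sum_{i\leq n}l_i(g)},\qquad H_n:=-\EX\log Z_n.$$
The variable $\log Z_n$ is integrable because $|\Delta_g|\leq2F$. By \eqref{post},
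$$Z_n\hat\Pi_n(g)=\Pi_L(g)e^{-\sum_{i\leq n}l_i(g)}.$$
Again because $|\Delta_g|\leq2F$, there is $\eta=\eta(p,F)\in(0,\kappa/4]$ with
$$\EX e^{-\alpha l_1(g)}=\EX e^{-\alpha(1-\alpha)\Delta_g(\bX_1)^2/2}\leq1-\eta\|\Delta_g\|^2\leq e^{-\eta\|\Delta_g\|^2}.$$
Since $\hat\Pi_n(g)\leq\hat\Pi_n(g)^\alpha$, it follows from \eqref{summable} that
$$\EX\big[Z_n^\alpha e^{\eta\Phi(\hat g_n)}\big]\leq\sum_g\Pi_L(g)^\alpha e^{\eta\Phi(g)}\big(\EX e^{-\alpha l_1(g)}\big)^n\leq\Sigma.$$
Jensen's inequality now gives
\begin{equation}\label{key}
nr_n(f_0)\leq\EX\Phi(\hat g_n)=nR_n(f_0)+\EX D(\hat g_n)\leq\eta^{-1}(\alpha H_n+\log\Sigma).
\end{equation}

We bound $H_n$ in two ways. First, $Z_0=1$ and
$$-\log\frac{Z_{i+1}}{Z_i}=-\log\sum_g\hat\Pi_i(g)e^{-l_{i+1}(g)}\leq\sum_g\hat\Pi_i(g)l_{i+1}(g).$$
The observation $i+1$ is independent of $\hat\Pi_i$, and $\EX l_{i+1}(g)=\|\Delta_g\|^2/2$. Hence
\begin{equation}\label{chain}
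H_n\leq\frac12\sum_{i=0}^{n-1}R_i(f_0).
\end{equation}
Together with \eqref{key}, this proves \eqref{converse}.

Second, let $g$ minimize $\Phi$. If $D(g)\leq n$, then $D(g)<L$. We keep only the term $\sigma\circ g$ in $Z_n$, and use $[\sigma\circ g]=[g]$ and \eqref{lower} to get
$$H_n\leq3p^2D(g)+\frac n2\|\Delta_g\|^2\leq3p^2nr_n(f_0).$$
If $D(g)>n$, then \eqref{chain} gives $H_n\leq2F^2n\leq2F^2nr_n(f_0)$. As $nr_n(f_0)\geq1$, the bound \eqref{direct} follows from \eqref{key} in both cases.

Now let $L=\infty$. The function $f_0$ is a limit in $L^2(P)$ of Lipschitz functions with values in $[-F,F]$. So $E_j(f_0)\to0$ by Theorem \ref{approx}(a), whence $r_n(f_0)\to0$ and $R_n(f_0)\to0$. If $E_j(f_0)=O(j^{-\gamma})$, the choice $j=\lceil n^{1/(2\gamma+1)}\rceil$ and \eqref{direct} give the rate in \eqref{iff}. Conversely, that rate and \eqref{converse} imply $nr_n(f_0)\leq C'n^{1/(2\gamma+1)}$ for some $C'$ and all $n$. Given a large $j$, take the largest $n$ with $C'n^{1/(2\gamma+1)}\leq j$. A minimizer $g$ of $\Phi$ then has $D(g)\leq j$ and $\|\Delta_g\|^2\leq j/n=O(j^{-2\gamma})$. This proves \eqref{iff}.
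\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Combine \eqref{direct} with Theorem \ref{approx}. In (a) and (b), bound $r_n(f_0)$ by taking $j=\lceil n^{1/(2\gamma+1)}\rceil$, with $\gamma=\beta/d$ and $\gamma=\gamma_*$, respectively. In (c), take $\varepsilon=1/n$ and $j=\lceil Cs\ell^3\log^2(sn)\rceil$.
\end{proof}

\end{document}
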